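# Disjoint Covering Designs: Approaching the Counting Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower bounds on the diameter of abstractions of polyhedra are built from pairwise disjoint $(n,r+1,r)$-covering designs. Counting shows that at most $n-r$ such designs exist, and Eisenbrand, Hähnle and Rothvoß asked for the true number. We prove that it is $(1-o(1))(n-r)$ as $n\to\infty$, uniformly for all $r$ with $n-r\ge(\log^* n)^{1000}$. A restriction of this kind is necessary, since no two disjoint designs exist when $n-r\le\log^*n-O(1)$. As a consequence, the largest diameter of the base abstraction with dimension $d$ and $2d$ symbols is at least $(1/4-o(1))d^2$.

**Categories and Subject Descriptors:** G.2.1 [Discrete Mathematics]: Combinatorics

**General Terms:** Theory

**Keywords:** disjoint coverings, large sets of designs, polychromatic colorings, diameter of polyhedra

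## 1. INTRODUCTION

A basic question of design theory is how well the complete hypergraph can be split into designs. An $(n,r+1,r)$-*covering* is a family of $(r+1)$-subsets of $[n]=\{1,\dots,n\}$, called blocks, such that every $r$-set lies in a block. Let $DC(n,r+1,r)$ be the largest number of pairwise disjoint coverings. An $r$-set has only $n-r$ extensions, so

$$DC(n,r+1,r)\le n-r .$$

Equality means that the blocks split into Steiner systems. Keevash [13] proved that this happens for fixed $r$ and all large $n$ that satisfy the divisibility conditions. Much less is known when $r$ grows with $n$.

This range matters for the diameter of polyhedra. Eisenbrand, Hähnle and Rothvoß [6] introduced a *base abstraction* of the graphs of $d$-dimensional polyhedra with $n$ facets. Its largest diameter $D(d,n)$ obeys the upper bound of Kalai and Kleitman [12], and disjoint coverings give lower bounds on it. They proved $DC(n,r+1,r)\ge n-r(r+2)$, which is void beyond $r=\sqrt n$, and ended their paper by asking about the gap to $n-r$. Together with Razborov [5] they later found $\Omega((n-r)/\log n)$ disjoint coverings by the Local Lemma, and deduced $D(n/4,n)=\Omega(n^2/\log n)$. We know of no better bound on $DC$ in the literature when $r$ is proportional to $n$.

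Our main result (Theorem 2) is that, as $n\to\infty$,

$$DC(n,r+1,r)=(1-o(1))(n-r)\qquad\text{uniformly for } n-r\ge(\log^*n)^{1000}.$$

Here logarithms have base 2, and $\log^*n$ is the number of logarithms needed to bring $n$ down to at most 1. The hypothesis is optimal apart from its exponent, because Ramsey's theorem forces $DC(n,r+1,r)=1$ for $n-r\le\log^*n-O(1)$. In particular $DC(n,r+1,r)=n-r-o(n)$ for all $r$. For the base abstraction this removes the logarithm from the bound of [5]: we obtain $D(d,2d)\ge(1/4-o(1))d^2$, and $D(d,n)\ge(1-o(1))dn$ for $d=o(n)$.

The proof has three stages. We first construct a random partition of the blocks in which any given $r$-set is likely to be covered by almost all classes. The main stage turns this into one partition that serves all $r$-sets at once, far beyond the reach of a union bound. Finally, a small reserve of blocks repairs the remaining defects.

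### Related constructions

Erdős and Rosenfeld asked whether, for some $k>2$, the $k$-subsets of $[2k]$ can be colored with $k+1$ colors so that every $(k+1)$-set contains all colors [2]. This asks whether $DC(2k,k,k-1)=k+1$. Our result shows that $(1-o(1))k$ colors can be achieved.

The complements of the blocks of a covering form a Turán system. Pikhurko [15] showed that a *single* covering can always be within a constant factor of the counting bound on its size, and Gao, Kuang, Pikhurko and Wang [9] lowered the factor to 4. In the range of our theorem, almost all classes of our partition are within a factor $1+o(1)$. Partitions face an obstruction that single coverings do not: the existence of even two disjoint coverings is a hypergraph Ramsey problem. It is known to have a positive answer once $n-r$ exceeds a constant multiple of $\log^*n$ [16, 1].

We use several known ideas. The sums in Lemma 2 follow product constructions for covering codes, such as [11]. The configuration in Lemma 3 is suggested by the simplices with many more differences than sums in [10]. Lemma 4 combines the color reduction of Cole and Vishkin [3] with the selection of local minima in [18]. Lemma 7 concerns the grid Ramsey problem of Conlon, Fox, Lee and Sudakov [4]. Their bound is too weak for our purpose, so we prove the one we need. Lemma 8 uses sample compression in the sense of [14]. Lemma 10 combines the supply buckets of [6] with the recursion on initial segments of [15].

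## 2. DISJOINT COVERINGS AND COLORINGS

Put $k=n-r$ and pass to complements. The $r$-sets become $k$-sets and the blocks become $(k-1)$-sets. We call $X-x=X\setminus\{x\}$, for $x\in X$, a *facet* of $X$. Given a map $f$, the set $X$ *sees* the colors

$$f[X]=\{f(X-x):x\in X\}.$$

A coloring of the $(k-1)$-sets is *complete* if every $k$-set sees every color. Unused blocks can be added to any covering, so we have the following lemma.

**LEMMA 1.** *$DC(n,r+1,r)$ is the largest number of colors in a complete coloring of the $(k-1)$-subsets of $[n]$.*

We denote this number by $p(k)$ when $n$ is understood. For example, the three perfect matchings on $[4]$ form a complete coloring for $k=3$, since each triangle has one edge from each of them.

A *coloring of order $k$* is a map from the $(k-1)$-subsets of the ground set to $\mathbb Z_k$, or to any set of at most $k$ colors. We extend it to all finite sets. A larger set gets the color of its $k-1$ smallest elements, and a smaller set gets a fixed color. If $|Z|\ge k$, then $Z$ sees exactly the colors seen by its $k$ smallest elements. Hence a coloring of order $k$ also serves as a coloring of any larger order, and $p(k)$ is nondecreasing.

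## 3. UPPER BOUNDS ON THE DISJOINT COVERING NUMBER

Two short arguments show what a lower bound can hope for.

**THEOREM 1.** *There is a constant $c$ such that $p(k)=1$ for $k\le\log^*n-c$. Moreover, if $k\geq 2$ and $n\ge3k$, then $p(k)\le k+1-\sqrt{(k-1)/2}$.*

PROOF. Let $a_u$ be the least $n$ such that every 2-coloring of the $u$-subsets of $[n]$ has a monochromatic $(u+1)$-set. The Erdős–Rado recursion [8] gives $a_u\le2^{a_{u-1}^u}$. For $u\ge3$ the numbers $b_u=a_u^{2u+2}$ therefore satisfy $b_u\le2^{b_{u-1}}$, and so $\log^*a_u\le u+O(1)$. Since $p(k)=1$ for $n\ge a_{k-1}$, the first claim follows.

Now take a complete coloring with $q\le k$ colors. A $(k-2)$-set has $r+2$ extensions. By convexity, a fraction at least $\frac{r+2-k}{k(r+1)}\ge\frac1{2k}$ of the pairs of extensions are monochromatic. Hence some $k$-set has at least $(k-1)/4$ monochromatic pairs of facets. As it sees $q$ colors, it has at most $\binom{k-q+1}2$ such pairs. $\square$

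## 4. A LOWER BOUND ON THE DISJOINT COVERING NUMBER

This section proves our main result.

**THEOREM 2.** *For every $\varepsilon>0$ there is a $K_\varepsilon$ such that*

$$DC(n,r+1,r)\ge(1-\varepsilon)(n-r)\qquad\text{whenever}\qquad n-r\ge\max\{K_\varepsilon,(\log^*n)^{1000}\}.$$

### 4.1 Random colorings

In this subsection the ground set is $\mathbb N$. Call $\alpha$ *attainable* if, for infinitely many $k$, there is a random coloring $f$ of order $k$ with $\mathbb E|f[X]|\ge\alpha k$ for every $k$-set $X$. Independent uniform colors show that $1/2$ is attainable.

**LEMMA 2.** *Let $\alpha$ be attainable and $0<\beta<\alpha$. There is a $c>0$ such that for every large $k$ some random coloring $f$ of order $k$ satisfies, for all $k$-sets $X$ and distinct $x,x'\in X$,*

a) $\Pr(|f[X]|<\beta k)\le2^{-ck}$,

b) $\Pr(f(X-x)=f(X-x'))\le1/(ck)$.

PROOF. Choose a small $\eta>0$ with $(\alpha-\eta)(1-2\eta)>(1+\eta)\beta$. Fix a random coloring of order $L\geq 2/\eta^3$ that attains $\alpha$, and put $M=\lfloor k/((1+\eta)L)\rfloor$. Take independent copies $f_i$ of this coloring for $i\in\mathbb Z_M$. Assign the elements of $\mathbb N$ independently and uniformly to parts indexed by $\mathbb Z_M$, and let $Y_i$ be the portion of $Y$ in part $i$. Define

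$$f(Y)=\Big(\sum_i i\,|Y_i|,\ \sum_i f_i(Y_i)\Big)\in\mathbb Z_M\times\mathbb Z_L .$$

Deletions from different parts give different first coordinates. This proves b), and it shows that $|f[X]|=\sum_i|f_i[X_i]|$.

By Chebyshev's inequality, $\Pr(|X_i|<L)\le\eta$. Moving one element changes the number of parts with $|X_i|\ge L$ by at most one. By the bounded differences inequality, there are at least $(1-2\eta)M$ such parts with probability $1-e^{-\Omega(k)}$. Given the partition, their terms $|f_i[X_i]|$ are independent, lie in $[0,L]$ and have mean at least $\alpha L$. Hoeffding's inequality now gives a). $\square$

The next proof improves this product. At a few places a sum will ignore one part, which costs that part's colors. In return, many other sets can predict which colors their supersets are missing.

**LEMMA 3.** *Every $\alpha<1$ is attainable.*

PROOF. Let $\alpha$ be the supremum of the attainable numbers, and suppose that $a=1-\alpha>0$. Put $\theta=a^5/2$, so that $\theta-\theta^2/a^4>\theta\alpha$. Choose an integer $h$, and then a prime $M>2h+1$, so large that

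$$\Delta=\Big(1-\frac{2h+1}M\Big)\Big(\theta-\frac{\theta^2}{a^4}\Big)-\theta\alpha-\frac1h>0 .$$

Fix $0<\beta<\alpha$ with $\beta+M^{-M}\Delta>\alpha$. Let $L\to\infty$, and put $b=\lfloor\beta L\rfloor$ and $k=M(L+\lceil L^{2/3}\rceil)$. We construct a random coloring $f$ of order $k$ with colors in $\mathbb Z_M\times\mathbb Z_L$.

*Types.* Split $\mathbb N$ at random into $M$ parts as before. Let $\Gamma=\mathbb Z_M^M$, with coordinates indexed by $\mathbb Z_M$ and unit vectors $e_l$, and choose $z\in\Gamma$ uniformly. The *type* of a set $Y$ is $z+(|Y_l|)_l$. For $\tau\in\Gamma$ put $c(\tau)=\sum_l l\tau_l$.

For $S\subseteq\mathbb Z_M$, let $1_S$ be its indicator vector and $\Sigma S$ the sum of its elements. A pair $(S,j)$ is *admissible* if $|S|=h$, $j\notin S$, and $i=j-\Sigma S$ lies outside $S\cup\{j\}$. In that case we say that the type

$$\tau(S,j)=e_j-e_i-1_S$$

*ignores* $j$. This type has $c(\tau(S,j))=0$. It determines $j$, which is its only coordinate equal to 1, and it is determined by the set $S\cup\{i\}$, whose sum is $j$. So at most $\binom M{h+1}\le M\binom Mh/h$ types ignore a part.

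Since $M$ is prime, a fraction $1-1/M$ of the $h$-sets have nonzero sum, and each of these admits at least $M-2h$ values of $j$. Hence there are at least $(1-\frac{2h+1}M)M\binom Mh$ admissible pairs.

*The coloring.* Take the random coloring of order $L$ that Lemma 2 gives for $\beta$, and permute its colors uniformly at random. Let $f_{\tau,l}$, for $\tau\in\Gamma$ and $l\in\mathbb Z_M$, be independent copies of the result. A set $Y$ of type $\tau$ gets the preliminary color

$$\Big(c(\tau),\ \sum_l f_{\tau,l}(Y_l)\Big),$$

where the sum omits the part ignored by $\tau$, if there is one.

For each $\tau,i$ and finite set $Z$, let $A_{\tau,i}(Z)$ be a uniformly random $b$-subset of $f_{\tau,i}[Z]$, or of $\mathbb Z_L$ if $f_{\tau,i}[Z]$ is too small. By symmetry it is a uniformly distributed $b$-subset of $\mathbb Z_L$. Suppose that $Y$ has type $-1_S$ with $|S|=h$. For each admissible $(S,j)$, with $i$ as above and $\tau=\tau(S,j)$, put

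$$B_j(Y)=A_{\tau,i}(Y_i)+\sum_{l\ne i,j}f_{\tau,l}(Y_l).$$

Let $\Phi(Y)$ be the complement in $\mathbb Z_L$ of the union of these sets. With probability $\theta$ we recolor $Y$ with $(0,\gamma)$, where $\gamma$ is uniform in $\Phi(Y)$, or arbitrary if $\Phi(Y)$ is empty. These choices are independent for different $Y$. All other sets keep their preliminary colors.

*The losses.* Fix a $k$-set $X$. With probability $1-o(1)$ all $|X_l|\ge L$, and we condition on such a partition. The type $\sigma$ of $X$ is still uniform. The facets $X-x$ with $x\in X_l$ have type $\sigma-e_l$. Their preliminary colors have first coordinate $c(\sigma)-l$, which is different for different $l$. With probability $1-o(1)$ these facets show at least $b$ preliminary colors, unless $\sigma-e_l$ ignores $l$. We count $b$ of these colors, each represented by one facet.

Thus each pair $(\sigma,l)$ contributes $\beta L-o(L)$ colors in expectation, with two kinds of exceptions. At most $M\binom Mh/h$ pairs lose everything because $l$ is ignored. The $M\binom Mh$ pairs with $\sigma-e_l=-1_S$ for some $h$-set $S$ lose an expected fraction $\theta$ by recoloring.

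*The gain.* Suppose that $\sigma=e_j-1_S$ with $(S,j)$ admissible. Different admissible pairs give different $\sigma$. The set $B=B_j(X-x)$ is the same for all $x\in X_j$. The facets obtained by deleting from $X_i$ have type $\tau(S,j)$ and are never recolored. With probability $1-o(1)$ they show all of $\{0\}\times B$, and we take this as the set of $b$ colors counted for part $i$. Consequently, a color $(0,\gamma)$ with $\gamma\in\Phi(X-x)$ and $x\in X_j$ has not been counted yet.

Let $Y=X-x$ and $Y'=X-x'$, where $x\ne x'$ are among the $L$ smallest elements of $X_j$. Let $s$ be the number of admissible pairs $(S,j')$. The types $\tau(S,j')$ are distinct, so the pairs $(B_{j'}(Y),B_{j'}(Y'))$ are independent for different $j'$. Each $B_{j'}(Y)$ is a uniform $b$-set. By Chebyshev's inequality, with probability $1-o(1)$,

$$|\Phi(Y)|\ge(1-b/L)^sL-L^{2/3}. \tag{1}$$

For $j'\notin\{j,\,j+\Sigma S\}$ we have $B_{j'}(Y)=A+u$ and $B_{j'}(Y')=A+u'$, where $A$ is a uniform $b$-set independent of $(u,u')$. Moreover $u\ne u'$ with probability $1-o(1)$, by Lemma 2 b). A given $\gamma$ therefore avoids both sets with probability $(1-\beta)^2+o(1)$. It follows that

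$$\mathbb E|\Phi(Y)\cap\Phi(Y')|\le\big((1-\beta)^{2s-4}+o(1)\big)L .$$

Among the $L$ facets under consideration, keep those that are recolored and satisfy (1). Their expected number is $(\theta-o(1))L$. Two given facets are both kept and receive the same color with probability at most $(1+o(1))\theta^2/((1-\beta)^4L)$. Subtracting the number of such pairs, we find that $X$ sees at least $(\theta-\theta^2/a^4-o(1))L$ additional colors in expectation.

Averaging over the $M^M$ values of $\sigma$ gives, uniformly in $X$,

$$\mathbb E|f[X]|\ge ML\Big(\beta+M^{-M}\binom Mh\Delta-o(1)\Big).$$

Since $k=(1+o(1))ML$, a number larger than $\alpha$ is attainable. This is a contradiction. $\square$

### 4.2 Letting the other cells choose

A failure probability of $2^{-ck}$ is too large for a union bound over $\binom nk$ sets. Our plan is to cut $X$ into cells and to choose the coloring for each cell by looking at the other cells. The choice must not depend on which element of the cell is deleted. We first need markers that keep the cells in place when a deletion shifts all later positions.

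**LEMMA 4.** *Let $w\ge\log^*n$ be a sufficiently large integer, $Q\ge w^5$ and $W\ge2w^2$. There are maps $\psi_1,\dots,\psi_Q$ from the $W$-subsets of $[n]$ to $[w]$ such that, for all $x_1<\dots<x_{W+1}$, the identity*

$$\psi_q(x_2,\dots,x_{W+1})=\psi_q(x_1,\dots,x_W)-1 \tag{2}$$

*holds for all but at most $4Q/w$ indices $q$.*

PROOF. Call a map $\chi$ on increasing $s$-tuples *proper* if, in any increasing sequence, two runs of $s$ consecutive terms get different values whenever their starting points differ by $1,\dots,w$. The identity is proper for $s=1$.

Suppose that $\chi$ is proper and that its values are binary strings of length $\ell$. Define $\chi'$ on $(s+w)$-tuples as follows. For each $j\in[w]$, record the first place where $\chi(x_1,\dots,x_s)$ and $\chi(x_{1+j},\dots,x_{s+j})$ differ, together with the bit of the former string at that place. Two runs at distance $j$ have different $j$-th records, so $\chi'$ is proper. Its values have length at most $w(\log\ell+2)$. If $\ell\le w^2y$ with $y\ge1$, this is at most $w^2\max\{1,\log y\}$. After $\log^*n$ rounds we have a proper $\chi$ with $s\le w^2+1$ and $\ell\le w^2$.

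Given a linear order of the strings, consider the runs starting at $1,\dots,w$, and let $\psi$ be the starting point of the one with the least value. The $w+1$ runs starting at $1,\dots,w+1$ have distinct values, and (2) holds unless the least of them is the first or the last. For a random order this exception has probability $2/(w+1)$. With $Q$ independent orders, Chernoff's bound shows that more than $4Q/w$ exceptions occur with probability at most $e^{-2Q/(3w)}$. There are at most $2^{w^2(w+1)}$ sequences of values, so a union bound finishes the proof. $\square$

Throughout Sections 4.2 to 4.4, $t$ is a large integer, $P=t$ and $M=t^4$. All constants in $O(1/t)$ are absolute.

For a given $L$, a *rule* consists of the following data:

- a set of states, one of which is initial;
- a relation "the state $s$ *settles* the set $Z\subseteq[n]$";
- an *update* $s\mapsto s*\mathcal Z$ for each family $\mathcal Z$ of at most $M$ sets of size at most $2L$.

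We require that if $s$ settles $Z$, then $s$ and all its updates settle every subset of $Z$. A state reached by exactly $P$ updates is *final*. The rule is *reliable* on a family $\mathcal C$ if the following holds for every state $s$ reached by fewer than $P$ updates and every $\mathcal Z\subseteq\mathcal C$ with $|\mathcal Z|\le M$:

> All but at most $t^2$ members $Z\in\mathcal Z$ are settled by $s*(\mathcal Z\setminus\{Z\})$.

**LEMMA 5.** *Let $\log^*n\le t$ and $L\ge t^{155}$. There is an integer $L'=(1+O(1/t))t^{30}L$, depending only on $t$ and $L$, and for each $L'$-set $X\subseteq[n]$ there is a family $\mathcal C(X)$ of $t^{30}$ subsets of $X$ with sizes between $L$ and $L+2t^5$, such that the following holds.*

*Suppose we are given a rule and, for each final state $s$, a map $f_s:2^{[n]}\to\mathbb Z_L$ with $|f_s[Z]|\ge(1-\varepsilon)L$ whenever $s$ settles $Z$ and $|Z|\ge L$. Then there is a coloring $f'$ of order $L'$ with $|f'[X]|\ge(1-\varepsilon-O(1/t))L'$ for every $X$ such that the rule is reliable on $\mathcal C(X)$.*

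PROOF. Put $w=t^5$, $Q=w^5$, $T=PQ$, $B=MT=t^{30}$, $w'=t^{31}$ and $W=2w'^2$. Lemma 4 provides maps $\psi_q$, $q\in[Q]$, for the parameter $w$, and maps $\psi'_\gamma$, $\gamma\in\mathbb Z_L$, for the parameter $w'$. All of them are defined on $W$-sets.

*Layout.* Divide the positions $1,\dots,L'$ into consecutive intervals

$$V_0,\ I_1,\ V_1,\ \dots,\ I_B,\ V_B,$$

followed by one last position. The *windows* $V_c$ have length $W$, and the *slots* $I_b$ have length $L+2w$. This defines $L'$. List a set $Y$ of size $L'-1$ or $L'$ in increasing order, and let $Y(V)$ denote its elements in the positions $V$.

Deleting an element $x\in X(I_b)$ leaves the windows and slots before $I_b$ unchanged, and it shifts the contents of the later ones by one position. In particular, their new contents do not depend on the choice of $x\in X(I_b)$.

*Teams and cells.* The $T$ pairs $(q,u)\in[Q]\times\mathbb Z_P$ are called *teams* and are numbered from 1 to $T$. Team number $v$ owns the slots $I_{(j-1)T+v}$ for $j\in[M]$. For the team $(q,u)$ put $m_j=\psi_q(Y(V_{jT}))$, $0\le j\le M$. Its $j$-th *cell* in $Y$ consists of the elements in positions $m_{j-1}+1,\dots,L+w+m_j$ of its $j$-th slot. We let $\mathcal C(X)$ be the family of all cells of all teams in $X$.

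The *turn* of a cell $Z$ is the number $\ell\in[P]$ with $\ell\equiv u-|Z|\pmod P$. Each team starts from the initial state $s_0$ and computes $s_\ell=s_{\ell-1}*\mathcal Z_\ell$ for $\ell=1,\dots,P$. Here $\mathcal Z_\ell$ consists of its cells that have turn $\ell$ and are not settled by $s_{\ell-1}$. The team then adds up $f_{s_P}(Z)$ over its $M$ cells. Let $F(Y)\in\mathbb Z_L$ be the sum of these results over all teams.

*Good slots.* Fix $X$ such that the rule is reliable on $\mathcal C(X)$. Consider a slot of the team $(q,u)$. Let $Z$ be its cell in $X$, let $\ell$ be the turn of $Z$, and compute the team's states for $X$. Call the slot *good* if

1. for every $j$, the map $\psi_q$ satisfies (2) on $X(V_{jT})$ followed by the next element of $X$;
2. $\ell<P$;
3. $Z$ is settled by $s_{\ell-1}*(\mathcal Z_\ell\setminus\{Z\})$.

Condition 1 fails for a fraction at most $4(M+1)/w$ of the teams. Cell sizes do not depend on $u$, so condition 2 fails for a fraction $1/P$ of the slots. Condition 3 is automatic if $s_{\ell-1}$ already settles $Z$, so by reliability it fails for at most $Pt^2=M/t$ slots of each team. Hence all but a fraction $O(1/t)$ of the slots are good.

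Take a good slot, say the $i$-th slot of its team, and delete $x\in Z$. By condition 1, $m_j$ is unchanged for $j<i$ and drops by one for $j\ge i$. This cancels the shift of positions. So the team's cells in $X-x$ are its cells in $X$, except that $Z$ has become $Z-x$.

By condition 2, this cell now has turn $\ell+1$. The states up to $s_{\ell-1}$ are unchanged, and the next state is $s_{\ell-1}*(\mathcal Z_\ell\setminus\{Z\})$. By condition 3 this state settles $Z-x$, which is therefore left out at turn $\ell+1$. Thus the final state $s$ does not depend on $x$, and it settles $Z$. The cells of the other teams do not depend on $x$ either. We conclude that

$$F(X-x)=f_s(Z-x)+\text{const}\qquad(x\in Z).$$

The deletions from a good slot therefore produce at least $(1-\varepsilon)L$ values of $F$.

*Separating the slots.* With $\gamma=F(Y)$, define

$$f'(Y)=\Big(\gamma,\ \sum_{c=1}^B\psi'_\gamma(Y(V_c))\bmod B\Big).$$

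This uses at most $LB\le L'$ colors. For all but $4BL/w'=4L/t$ values $\gamma$, the map $\psi'_\gamma$ satisfies (2) at each of the windows $V_1,\dots,V_B$ of $X$. For such a $\gamma$, a deletion from slot $I_b$ lowers the sum by $B+1-b$, so different slots give different second coordinates. Hence $|f'[X]|\ge(1-O(1/t))B\,(1-\varepsilon-4/t)L$. $\square$

From now on, $L'$ denotes the integer that Lemma 5 assigns to $L$. A coloring $f$ of order $L$ is *$\varepsilon$-good* on an $L$-set $X$ if $|f[X]|\ge(1-\varepsilon)L$.

### 4.3 Squaring the exponent

Our first rule uses a theorem of Erdős [7]: for large $m$ there is a tournament on $4^m$ vertices in which any $m$ vertices are all beaten by some other vertex.

**LEMMA 6.** *Let $\log^*n\le t$, $t^{155}\le L\le t^{400}$ and $\lambda\ge t^{100}$. Suppose that a random coloring of order $L$ on $[n]$ is $\varepsilon$-good on each $L$-set with probability at least $1-2^{-\lambda}$. Then some random coloring of order $L'$ is $(\varepsilon+O(1/t))$-good on each $L'$-set with probability at least $1-2^{-\lambda^2/t^6}$.*

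PROOF. Put $K=\lfloor\lambda/(8MP)\rfloor$ and $N=4^{MK}$, and fix Erdős's tournament on $[N]$. Take independent copies $f_s$ of the coloring for $s\in[N]^P$. Let $H(Z)$ be the set of those $s$ for which $f_s$ fails to be $\varepsilon$-good on some $L$-subset of $Z$.

The states are the words over $[N]$ of length at most $P$, and the empty word is initial. A word $s$ settles $Z$ if no member of $H(Z)$ begins with $s$. Let $E_Z$ be the set of letters $a$ such that $sa$ does not settle $Z$. The update $s*\mathcal Z$ appends the least vertex that beats all of $\bigcup_{Z\in\mathcal Z}E_Z$, or the vertex 1 if there is none. The maps $f_s$ meet the hypothesis of Lemma 5.

This rule is reliable on any family whose members have $|H(Z)|\le K$. Indeed, let $a_Z$ be the letter appended for $\mathcal Z\setminus\{Z\}$. It beats all of $E_{Z'}$ for every other member $Z'$. If two members $Z,Z'$ remained unsettled, then $a_Z\in E_Z$ and $a_{Z'}\in E_{Z'}$, so each of these vertices would beat the other.

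A set $Z\in\mathcal C(X)$ has at most $(2L)^{2t^5}\le2^{\lambda/4}$ subsets of size $L$, and $N^P\le2^{\lambda/4}$. By independence,

$$\Pr(|H(Z)|\ge K)\le\big(N^P2^{\lambda/4}2^{-\lambda}\big)^K\le2^{-\lambda K/2}.$$

So the rule is reliable on $\mathcal C(X)$ except with probability $t^{30}2^{-\lambda K/2}\le2^{-\lambda^2/t^6}$, and Lemma 5 applies. $\square$

### 4.4 Shrinking the ground set

The remaining rules map $[n]$ to a much smaller set, injectively on most cells. A map *separates* a pair if it takes different values on its two elements.

**LEMMA 7.** *For $n\ge2$ there are maps $h_e$ on $[n]$, one for each pair $e\subseteq[n]$, each taking at most $\rho(n)=(12\log n)^6$ values, with the following property. For any two pairs $e,e'$, equal or not, $h_e$ separates $e'$ or $h_{e'}$ separates $e$.*

PROOF. Put $\ell=2\lceil\log n\rceil$. For each binary word $\mu$ and each $x\in[n]$, choose an independent uniform bit $\phi(\mu,x)$. The *transcript* $\nu(x,u)$ is the word of length $2\ell$ built as follows. If the current word $\mu$ has even length, append $\phi(\mu,x)$. Otherwise append $\phi(\mu,u)$.

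For $e=\{x,y\}$, let $h_e(u)$ consist of two words: the longest common prefix of $\nu(x,u)$ and $\nu(y,u)$, and the longest common prefix of $\nu(u,x)$ and $\nu(u,y)$.

Let $e'=\{u,v\}$. The four transcripts $\nu(x,u),\nu(x,v),\nu(y,u),\nu(y,v)$ all coincide with probability $2^{-2\ell}\le n^{-4}$. So with probability at least $3/4$ this happens for no $e,e'$. In that case, let $\mu$ be the longest common prefix of all four. If $|\mu|$ is odd, then $\phi(\mu,u)\ne\phi(\mu,v)$. The first words of $h_e(u)$ and $h_e(v)$ continue $\mu$ with these two bits, so $h_e$ separates $e'$. If $|\mu|$ is even, the second words show in the same way that $h_{e'}$ separates $e$.

It remains to count the values. The first word of $h_e(u)$ lies in the following tree of words. A node $\mu$ of odd length has both children. A node of even length has the single child $\mu\phi(\mu,x)$ if $\phi(\mu,x)=\phi(\mu,y)$, and no child otherwise. The nodes of even length thus form a Galton–Watson process with offspring generating function $\varphi(z)=(1+z^2)/2$. For the second word the parities are exchanged, and the process starts from two individuals.

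Since $\varphi(1+a)=1+a+a^2/2$, the first $\ell$ iterates of $\varphi$ at $1+1/(2\ell)$ are at most $1+1/\ell$. So the size $G$ of any of these generations satisfies $\mathbb E(1+1/(2\ell))^G\le4$, and Markov's inequality gives $\Pr(G\ge8\ell^2)\le4\cdot2^{-4\ell}$. There are at most $n^2\le2^\ell$ trees, each with at most $\ell+1$ generations. With probability more than $1/2$, therefore, every level of every tree has at most $8\ell^2$ nodes. Each tree then has at most $24\ell^3\le(12\log n)^3$ nodes. $\square$

**LEMMA 8.** *Let $\log^*n\le t$ and $t^{155}\le L\le t^{400}$. Suppose that a coloring $f$ of order $L$ on $[n']$ is $\varepsilon$-good on all $L$-sets, and that one of the following holds:*

a) $\log\log n\le t^2$ *and* $\log n'\ge t^{10}L^2$,

b) $\log\log n'\ge t^2$.

*Then some coloring of order $L'$ on $[n]$ is $(\varepsilon+O(1/t))$-good on all $L'$-sets.*

PROOF. The states are partitions of $[n]$, starting from the partition with one class. A state settles $Z$ if the elements of $Z$ lie in different classes. Updates will refine the partition in such a way that every final state $s$ has at most $n'$ classes. Numbering these classes gives a map $\pi_s:[n]\to[n']$, and $f_s(Z)=f(\pi_s(Z))$ meets the hypothesis of Lemma 5. It remains to define updates that are reliable on every family. Let $E(\mathcal Z)$ be the set of pairs contained in a member of $\mathcal Z$. It has at most $m=2ML^2$ elements.

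a) The update refines $s$ by the maps $h_e$ for all $e\in E(\mathcal Z)$. Suppose that two members $Z,Z'$ remain unsettled, with unseparated pairs $e\subseteq Z$ and $e'\subseteq Z'$. Then $h_{e'}$ does not separate $e$ and $h_e$ does not separate $e'$, contrary to Lemma 7. A final state has at most $\rho(n)^{mP}\le2^{t^{10}L^2}$ classes.

b) Put $g=\lfloor\log m\rfloor+1=O(\log t)$. By Lemma 7, any nonempty set of pairs has a member $e$ such that $h_e$ separates at least half of them. So any nonempty set of at most $m$ pairs contains $e_1,\dots,e_g$ such that $(h_{e_1},\dots,h_{e_g})$ separates all of them.

Put $n_0=n$ and $n_{j+1}=\lfloor\rho(n_j)\rfloor^g$. If $\log n_j\le ty$ with $y\ge1$, then

$$\log n_{j+1}\le6g(\log t+\log y+4)\le t\max\{1,\log y\}.$$

Since $t\ge\log^*n$, we obtain $n_t\le2^t$.

A *key* is a sequence of $t$ groups, each of $g$ pairs from $[n]$. It defines maps $H_j:[n]\to[n_j]$ as follows. The map $H_0$ is the identity. If $e_1,\dots,e_g$ is the $j$-th group, then

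$$H_j=\big(h_{H_{j-1}(e_1)},\dots,h_{H_{j-1}(e_g)}\big)\circ H_{j-1},$$

where the maps $h$ come from Lemma 7 for $[n_{j-1}]$. If $H_{j-1}$ fails to separate some $e_i$, we take $H_j$ to be constant. Choosing the groups one after another, we see that every nonempty set $E$ of at most $m$ pairs contains a key whose map $H_t$ separates all of $E$.

The update refines $s$ by the maps $H_t$ of *all* keys drawn from $E(\mathcal Z)$. To check reliability, take a key that separates all of $E(\mathcal Z)$. Its pairs come from at most $gt\le t^2$ members of $\mathcal Z$. For any other member $Z$, this key is still available in $\mathcal Z\setminus\{Z\}$, so $Z$ is settled. Finally, a final state has at most $2^{tPm^{gt}}$ classes. This is at most $2^{2^{t^2}}$, because $gt\log m=O(t\log^2t)$. $\square$

Four applications of Lemma 5 now complete the main stage.

**LEMMA 9.** *For every $\delta>0$ there is a $k_\delta$ such that, for $k\ge\max\{k_\delta,(\log^*n)^{500}\}$, some coloring of order $k$ on $[n]$ is $\delta$-good on all $k$-sets.*

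PROOF. Let $t$ be large in terms of $\delta$. Put $L_0=t^{300}$ and $L_{j+1}=L_j'$, so that $L_j=(1+O(1/t))t^{300+30j}$ for $j\le4$. By Lemmas 2 and 3, there is a random coloring of order $L_0$ that is $\delta/2$-good on each set with failure probability at most $2^{-t^{299}}$.

Restrict it to a ground set of size $2^{t^{800}}$ and apply Lemma 6 twice. The exponent $t^{299}$ becomes $t^{592}$ and then $t^{1178}$. The number of $L_2$-sets is at most $2^{2t^{1160}}$, so some outcome is good on all of them.

Lemma 8 a) now gives a coloring of order $L_3$ on a ground set of size $2^{2^{t^2}}$. Lemma 8 b) then gives a coloring of order $L_4$ on $[n]$, for any $n$ with $\log^*n\le t$. It is $(\delta/2+O(1/t))$-good on all $L_4$-sets.

Given a large $k$, take the largest $t$ with $L_4\le k$. Then $L_4=(1-o(1))k$ and $t\ge k^{1/500}\ge\log^*n$. Regard the last coloring as a coloring of order $k$. $\square$

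### 4.5 Supplying the missing colors

We give up one color in every $T$. The sets that would have received these colors can tell which colors are missing, and they take those instead.

**LEMMA 10.** *Let $T\ge2$ and $R\ge1$. Suppose that $f$ maps the $(k_1-1)$-sets to $\mathbb Z_T\times[m]$ and that every $k_1$-set misses at most $R$ colors. If $p(k_2)\ge T^2R$, then $p(k_1+k_2)\ge(T-1)m$.*

PROOF. Let $(g_1,g_2)$ be a complete coloring of the $(k_2-1)$-sets with colors in $\mathbb Z_T\times[TR]$. For a $k_1$-set $U$, call $b\in[m]$ *deficient* if $U$ misses a color in $\mathbb Z_T\times\{b\}$. List all pairs $(a,b)$ with $a\ne0$ and $b$ deficient for $U$. This list has at most $TR$ entries.

Let $|Y|=k_1+k_2-1$. Write $Y_1$ for its first $k_1-1$ elements, $Y_1^+$ for its first $k_1$ elements, and $Y_2$ for its last $k_2-1$ elements. Put

$$(a,b)=f(Y_1)+(g_1(Y_2),0).$$

If $a\ne0$, give $Y$ the color $(a,b)$. If $a=0$, give it entry number $g_2(Y_2)$ in the list of $Y_1^+$, or any color with nonzero first coordinate if the list is shorter than that.

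Let $X$ consist of $k_1$ smaller elements $X_1$ and $k_2$ larger elements $X_2$. When $Y=X-x$ with $x\in X_1$, we have $Y_1=X_1-x$, while $Y_2$ is constant. So $X$ sees every $(a,b)$ with $a\ne0$ and $b$ not deficient for $X_1$. When $x\in X_2$, the set $Y_1$ is constant, $Y_1^+=X_1$ and $Y_2=X_2-x$. By completeness we can make $a=0$ and prescribe $g_2(Y_2)$ at the same time. So $X$ also sees the whole list of $X_1$. $\square$

PROOF OF THEOREM 2. We will merge colors as follows. Take the coloring of order $k_1$ from Lemma 9 and reduce its colors modulo some $q\le k_1$. Each residue class contains at least $k_1/(2q)$ colors, so every $k_1$-set now misses at most $2\delta q$ of the $q$ colors.

We first prove a linear bound. Let $\delta=1/32$ and $k_0=\max\{k_\delta,(\log^*n)^{500}\}$, where $k_\delta$ is taken large. Merging with $q=4$ shows that $p(k_0)\ge4$. For $j\ge3$, apply Lemma 10 with

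$$T=2,\qquad m=2^j,\qquad R=m/8,\qquad k_1=\max\{k_0,2m\}.$$

It shows that $p(k_2)\ge2^{j-1}$ implies $p(k_1+k_2)\ge2^j$. By induction, $p(k)\ge2^j$ whenever $jk_0+2^{j+2}\le k\le n$. Choosing $k/16<2^j\le k/8$ gives

$$p(k)\ge k/16\qquad\text{for } k_0^{3/2}\le k\le n. \tag{3}$$

Now let $0<\varepsilon<1$ and $k=n-r$. Put

$$T=\lceil4/\varepsilon\rceil,\qquad k_2=\lceil k/T\rceil,\qquad k_1=k-k_2,\qquad m=\lfloor k_1/T\rfloor,\qquad \delta=1/(64T^3).$$

Suppose that $k$ is large in terms of $\varepsilon$ and that $k\ge(\log^*n)^{1000}$. Then Lemma 9 applies to $k_1$, and (3) applies to $k_2\ge k^{3/4}$. After merging to $Tm$ colors, every $k_1$-set misses at most $R=\lceil2\delta k\rceil$ of them, and

$$T^2R\le k/(16T)\le p(k_2).$$

Lemma 10 yields $p(k)\ge(T-1)m\ge(1-\varepsilon)k$. $\square$

## 5. A LOWER BOUND ON THE DIAMETER OF THE BASE ABSTRACTION

A *connected layer family* is a sequence of disjoint nonempty families of $d$-subsets of $[n]$, called layers, with the following property: for every set $U$, the layers that have a member containing $U$ are consecutive. The largest number of layers is $D(d,n)+1$ [6, Lemma 1]. We insert Theorem 2 into the mesh construction of [6].

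**THEOREM 3.** *We have $D(d,2d)\ge(1/4-o(1))d^2$ as $d\to\infty$. If $n\to\infty$ and $d=o(n)$, then $D(d,n)\ge(1-o(1))dn$.*

PROOF. Take disjoint groups $A_1,\dots,A_g$ of $m\ge d$ symbols each. For $1\le a<g$ and $0\le j<d$, the *component* $(a,j)$ consists of the $d$-sets with $d-j$ symbols in $A_a$ and $j$ symbols in $A_{a+1}$. Order the components lexicographically.

Partition the $(d-j)$-subsets of $A_a$ into $\ell_j$ coverings indexed by $\mathbb Z_{\ell_j}$. If $j>0$, do the same with the $j$-subsets of $A_{a+1}$. By Theorem 2 we can take $\ell_j\ge\max\{1,\,m-\max\{j,d-j\}-o(m)\}$, uniformly in $j$. Split the component into $\ell_j$ layers according to the sum of the indices.

If one symbol is removed from a member of a component, the covering property lets us complete it to a member of any layer of that component. So a set $U$ with $|U|<d$ occurs in all layers of a component or in none. It occurs exactly when, for every group, the component's members have at least as many symbols in that group as $U$ has. For each group this number first rises and then falls along the order, so the components in which $U$ occurs are consecutive. A $d$-set occurs in at most one layer. We have thus built a connected layer family with $(g-1)\sum_j\ell_j$ layers.

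For the first claim take $g=2$ and $m=d$. For the second take $g=\lfloor\sqrt{n/d}\rfloor$ and $m=\lfloor n/g\rfloor$. $\square$

The second bound is asymptotically the value that Hähnle proposed as an upper bound, see [17].

## 6. FINAL REMARKS

We have not optimized the exponent 1000. By Theorem 1 it cannot be smaller than 1, and we do not know whether $(n-r)/\log^*n\to\infty$ already suffices. The error term is also open. Lemma 3 gives no useful rate, while Theorem 1 only shows that a loss of order $\sqrt{n-r}$ is unavoidable for $r\ge2n/3$.

For larger blocks, Theorem 2 gives the order of magnitude. Fix $j$, suppose that $n-r\ge j(\log^*n)^{1000}$, and let $n\to\infty$. Cut each $(n-r-j)$-set into $j$ consecutive pieces of nearly equal size, and color it by the tuple of their colors under complete colorings. This shows

$$(1-o(1))\Big(\frac{n-r}j\Big)^j\le DC(n,r+j,r)\le\binom{n-r}j .$$

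Whether the upper bound is asymptotically attained throughout this range for $j\ge2$ is not settled here.
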